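# Nearest Neighbor Weights: From $K$ Parameters to $\sqrt K$

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted nearest neighbor classifier gives the $i$-th closest training point a vote $w_i$, where $w_1\ge\dots\ge w_K\ge0$. We ask how much data is needed to choose these weights nearly optimally, with no assumption on the distribution or the metric. The classical answer is of order $K/\varepsilon^2$ validation examples for excess error $\varepsilon$. We show that $\sqrt K/\varepsilon^2$ examples suffice, up to a factor $\log^3(1/\varepsilon)$, and that this is optimal up to that factor. In particular, with $n$ training and $n$ validation examples, the minimax regret against all nonincreasing weights is $n^{-1/4}$ up to logarithms, where the classical bound is vacuous. The two standard methods, minimizing the validation error and minimizing the leave-one-out error, both have constant worst-case regret over this class.

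## 1 Introduction

Weighted nearest neighbor rules (Royall, 1966; Stone, 1977) are among the oldest nonparametric classifiers. They sort the $n$ training points by distance from the query and take a vote in which closer points count at least as much as farther ones. The family includes the $k$-NN rule, the bagged nearest neighbor rule (Biau et al., 2010), and the asymptotically optimal rule of Samworth (2012).

The best weights depend on the unknown distribution, so they must be chosen from data. The distribution-free treatment of this problem is due to Devroye, Györfi and Lugosi (1996, Section 26.3), who minimize the error on $m$ validation examples. Rules that use $K$ neighbors are halfspaces in $K$ dimensions, so the regret is of order $\sqrt{K/m}$, up to a removable logarithm. This says nothing once $K$ is comparable to $m$. To our knowledge, it has remained open whether this dependence on $K$ is necessary, and whether any method can compete with all nonincreasing weights.

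We answer both questions. We give a method with regret $\tilde O(K^{1/4}/\sqrt m)$ for every distribution on every separable metric space, and we prove a matching lower bound. The reason for the improvement is that a point of rank about $k$ has a rank that fluctuates by about $\sqrt k$ from sample to sample. A fixed weight vector can therefore distinguish only about $\sqrt K$ positions. The method has to exploit this explicitly: we show that plain validation has regret of order $\sqrt{K/m}$, and that leave-one-out can have constant regret even when $K=o(n)$.

Section 2 sets up the problem. Section 3 gives the method and its guarantee, Section 4 proves the lower bounds, and Section 5 lists what remains open.

### 1.1 Related Work

Most results on optimal weights are asymptotic. For fixed $K$ and $n\to\infty$, equal weights are best (Bailey and Jain, 1978). Stone (1977) proved universal consistency in $\mathbb R^d$ when $K/n\to0$ and the largest normalized weight vanishes. Under smoothness conditions, Samworth (2012) identified the weights that minimize the leading term of the expected excess error. Our benchmark is also the weight vector of least expected error, but at finite $n$ and without such conditions. The bound of Devroye et al. (1996) holds even against weights that depend on the training sample. Theorem 4.2 shows that their method does no better against fixed weights.

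Cross-validation has mainly been studied for equal weights. Devroye and Wagner (1979), Celisse and Mary-Huard (2018) and Bax et al. (2019) bound the accuracy of error estimates for a given $k$. Li (1984) and Azadkia (2019) analyze cross-validated nearest neighbor regression under squared loss. These results do not cover the choice of $K$ free weights under the classification loss.

We use several known tools. Chaining with empirical distances between successive approximations appears in Audibert and Bousquet (2007). Appendix A is a form of the offset argument of Liang et al. (2015), and Theorem 4.1 uses the method of Assouad (1983). The new ingredients are Lemma 3.3 and the constructions of Section 4.

## 2 Problem Definition

Let $(\mathcal X,\rho)$ be a separable metric space and $P$ a distribution on $\mathcal X\times\{-1,+1\}$. Throughout, $c$ and $C$ denote positive universal constants.

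1. **Data.** We have $n$ training examples and $m$ validation examples, all i.i.d. from $P$. We write $y_i(x)$ for the label of the $i$-th nearest training point to $x$, breaking distance ties by index.
2. **Weights.** For $K\le n$, let $\mathcal W_K$ be the set of nonzero vectors with $w_1\ge\dots\ge w_n\ge0$ and $w_i=0$ for $i>K$. The vote at $x$ is $V_w(x)=\sum_iw_iy_i(x)$. The classifier $g_w$ predicts $+1$ if $V_w(x)>0$, and $-1$ otherwise.

Let $L(w)$ be the error probability of $g_w$ given the training sample, and let $R_n(w)=\mathbb E L(w)$. We would like to attain

$$R^*_{n,K}=\inf_{w\in\mathcal W_K}R_n(w)\qquad\mathbf{(P1)}.$$

The *regret* of a method is its expected error minus $R^*_{n,K}$. A *selector* is a method that chooses $w\in\mathcal W_K$ from the records $(y_1(x),\dots,y_K(x);y)$ of the validation examples $(x,y)$.

We will use two elementary facts. First, put $\theta_k=w_k-w_{k+1}\ge0$, with $w_{n+1}=0$. Then

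$$V_w(x)=\sum_k\theta_kS_k(x),\qquad S_k(x)=\sum_{i\le k}y_i(x).\tag{1}$$

So the vote is nondecreasing in every partial sum.

Second, for fixed $x$, the sequence $(y_i(x))$ has the law of the labels of $n$ i.i.d. pairs $(U_i,Y_i)$ sorted by $U_i$, where $U_i$ is uniform on $[0,1]$. To see this, break ties by independent uniform keys $\xi_i$, which does not change the law. If $F$ is the distribution function of $D_i=\rho(x,X_i)$, take $U_i=F(D_i-)+\xi_i\,(F(D_i)-F(D_i-))$.

## 3 Algorithm and Analysis

The method uses a sequence of increasingly fine partitions of the ranks. For $h=1,2,4,\dots$, define the *zone*

$$I_h=\{i\le K:\ h\le\min(i-1,\,n-i)<2h\}.$$

It consists of at most two intervals, has at most $2h$ elements, and is empty for $h\ge K$.

At level $\ell\ge0$, cut each interval of $I_h$ into consecutive blocks of length $\lceil2^{-\ell}h^{3/4}K^{-1/4}\rceil$, the last possibly shorter. Ranks $1$ and $n$ belong to no zone and form their own blocks. The number of blocks is at most

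$$2+\sum_{h<K}\left(2^{\ell+1}(hK)^{1/4}+2\right)\le C\,2^\ell\sqrt K,\tag{2}$$

where $h$ runs over powers of two. Let $\mathcal W^{(\ell)}$ be the set of vectors in $\mathcal W_K$ that are constant on these blocks.

Write $\hat L(w)$ for the validation error of $g_w$, and $\hat D(w,w')$ for the fraction of validation points on which $g_w$ and $g_{w'}$ disagree.

> **Algorithm 1** (for $m\ge\sqrt K$)
>
> **Set** $\eta=\sqrt{\frac{\sqrt K}{m}\log\frac{em}{\sqrt K}}\in(0,1]$ and $J=\lfloor\log_2(1/\eta)\rfloor$.
>
> **Solve**, over all chains $w^0\in\mathcal W^{(0)},\dots,w^J\in\mathcal W^{(J)}$,
> $$\min\ \ \hat L(w^J)+\sum_{\ell=1}^J2^\ell\eta\,\hat D(w^\ell,w^{\ell-1})\qquad\mathbf{(P2)}.$$
> **Return** the last vector of a minimizing chain.

The penalty charges a weight vector for predictions that coarser vectors do not reproduce. Our main result is the following.

**Theorem 3.1.** *For every $P$, every $K\le n$ and every $m\ge\sqrt K$, Algorithm 1 is a selector with regret at most*

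$$C\,\frac{K^{1/4}}{\sqrt m}\,\log^{3/2}\frac{em}{\sqrt K}.$$

So few validation examples are needed that they can be taken out of the training sample throughout Stone's range $K=o(n)$. The following is proved in Appendix B.

**Corollary 3.2.** *Given only $n$ examples in total, Algorithm 1 applied to a suitable split has expected error at most $R^*_{n,K}+C(K/n)^{1/3}\log(en/K)$.*

The theorem rests on the next lemma, which we prove in Section 3.1.

**Lemma 3.3.** *Let $h,\delta\ge1$ be integers. Let $w'$ be obtained from $w\in\mathcal W_n$ by averaging over disjoint intervals of length at most $\delta$, all contained in $\{h+1,\dots,n-h\}$. Then for every $P$ and every $x$,*

$$\Pr\big(g_w(x)\ne g_{w'}(x)\big)\le C\delta/\sqrt h.$$

*Proof of Theorem 3.1.* Let $\Phi$ denote the objective of (P2).

**The objective bounds the error.** Condition on the training sample, and let $e_w(x,y)=\mathbf 1\{g_w(x)\ne y\}$. Define the finite classes

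$$\mathcal F_0=\{e_w:w\in\mathcal W^{(0)}\},\qquad\mathcal F_\ell=\{e_w-e_{w'}:w\in\mathcal W^{(\ell)},\ w'\in\mathcal W^{(\ell-1)}\}.$$

With $\hat P$ the empirical measure of the validation sample, put

$$Z_\ell=\max_{f\in\mathcal F_\ell}\big(Pf-\hat Pf-2^\ell\eta\,\hat P|f|\big).$$

The classifiers from $\mathcal W^{(\ell)}$ are homogeneous halfspaces in the block sums of the labels. By Sauer's lemma, such halfspaces in dimension at most $d$ give at most $(e(1+m/d))^d$ patterns on $m$ points. By (2), the logarithm of the number of patterns of $\mathcal F_\ell$ is therefore at most $C2^\ell\eta^2m$. Since $2^\ell\eta\le1$, Lemma A.1 gives $\mathbb EZ_\ell\le C\eta$ for $0\le\ell\le J$.

Now $e_{w^J}=e_{w^0}+\sum_{\ell\ge1}(e_{w^\ell}-e_{w^{\ell-1}})$ and $\hat P|e_w-e_{w'}|=\hat D(w,w')$. Hence every chain satisfies

$$L(w^J)\le\Phi(w^0,\dots,w^J)+\eta+\sum_{\ell=0}^JZ_\ell.\tag{3}$$

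**Every fixed vector has a cheap chain.** Fix $w\in\mathcal W_K$, and let $\bar w^\ell\in\mathcal W^{(\ell)}$ be its average over the blocks of level $\ell$. Perform this averaging one zone at a time. Every intermediate vector lies in $\mathcal W_K$.

A zone whose blocks have length one is unchanged. In any other zone, the blocks have length at most $2^{1-\ell}h^{3/4}K^{-1/4}$. For a fresh point $X$, Lemma 3.3 thus gives

$$\Pr\big(g_w(X)\ne g_{\bar w^\ell}(X)\big)\le C\sum_{h<K}2^{-\ell}(h/K)^{1/4}\le C2^{-\ell}.$$

It follows that $\mathbb E\hat D(\bar w^\ell,\bar w^{\ell-1})\le C2^{-\ell}$ and $\mathbb E\hat L(\bar w^J)\le R_n(w)+C2^{-J}$. As $2^{-J}\le2\eta$,

$$\mathbb E\min\Phi\le\mathbb E\,\Phi(\bar w^0,\dots,\bar w^J)\le R_n(w)+C(J+1)\eta.$$

Apply (3) to the minimizing chain and take expectations. Then take the infimum over $w$ and use $J+1\le C\log(em/\sqrt K)$. ∎

### 3.1 Averaging the Weights

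We cannot argue that the vote is rarely close to zero, because it can be exactly zero with constant probability. Instead, we place both votes between the votes of two modified samples, each of which has nearly the law of the original.

*Proof of Lemma 3.3.* We may assume $h<n/2$ and $\delta\le h/4$, as the claim is otherwise trivial. We use the pairs $(U_i,Y_i)$ of Section 2.

Averaging the weights has the same effect on the vote as averaging the labels. So $V_{w'}=\sum_k\theta_k\bar S_k$, where $\theta$ is defined from $w$ and $\bar S_k$ are the partial sums of the averaged labels.

Both $S$ and $\bar S$ change by at most one per step. They agree outside the averaging intervals and at their endpoints. For $h\le k\le n-h$, each of $[k-\delta,k]$ and $[k,k+\delta]$ contains a point of agreement, and hence

$$|\bar S_k-S_{k-\delta}|\le\delta,\qquad|\bar S_k-S_{k+\delta}|\le\delta.\tag{4}$$

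For all other $k$ we have $\bar S_k=S_k$.

**Two moves.** Let $s$ be the more likely label given $U\le h/(2n)$. Define the disjoint regions

$$A=\{U\le h/(2n),\ Y=s\},\qquad A'=\{U>1-h/(2n)\}.$$

The *inward move* deletes $\delta$ uniformly chosen sample points in $A'$ and adds $\delta$ fresh points drawn conditionally on $A$. The *outward move* does the same with $A$ and $A'$ exchanged. A move fails if there are too few points to delete.

Condition on the points outside $A\cup A'$, and let $N$ be the number of points inside. The number in $A$ is $\mathrm{Bin}(N,\pi)$ with $\pi\in[1/3,1/2]$. Given this number, the points in each region are i.i.d. Thus a move changes the law of the unordered sample only by shifting this binomial by $\pm\delta$. Failure corresponds to leaving $\{0,\dots,N\}$.

The total variation distance between a unimodal law and its unit shift equals its largest point mass, which here is at most $C/\sqrt{N+1}$. Since $N$ is binomial with mean at least $h/2$, we have $\mathbb E(N+1)^{-1}\le2/h$. So each move changes the law by at most $C\delta/\sqrt h$ in total variation, counting failure as a separate outcome.

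**Comparing the votes.** Replacing a point by a closer point with label $s$ cannot decrease any $sS_k$. Hence one of the moves weakly increases all partial sums, and the other weakly decreases them. Call the resulting votes under $w$ respectively $V^\uparrow$ and $V^\downarrow$, with values $+\infty$ and $-\infty$ on failure. By (1),

$$V^\downarrow\le V_w\le V^\uparrow.$$

Let $\mathcal E$ be the event that $\{U\le h/(2n)\}$ and $A'$ each contain at most $3h/4\le h-\delta$ points. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le16/h$.

Suppose that $\mathcal E$ holds and $h\le k\le n-h$. After a successful inward move, the first $k$ points are the $\delta$ new ones and the old first $k-\delta$. Their label sum is $S_{k-\delta}+s\delta$. After a successful outward move, they are the old first $k+\delta$ without the deleted ones. Their label sum is $S_{k+\delta}-s\delta$.

By (4), $\bar S_k$ lies between these two values. So $V^\downarrow\le V_{w'}\le V^\uparrow$ on $\mathcal E$, and

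$$\Pr\big(g_w(x)\ne g_{w'}(x)\big)\le\frac{16}h+\Pr(V^\uparrow>0)-\Pr(V^\downarrow>0).$$

The last two probabilities are both within $C\delta/\sqrt h$ of $\Pr(V_w>0)$. ∎

### 3.2 Special Cases

With $K=m=n$, Algorithm 1 has no tuning parameter and competes with all nonincreasing weights, with regret $O(n^{-1/4}\log^{3/2}n)$. It is therefore consistent whenever some deterministic sequence of such weights is. By Stone's theorem, this includes every distribution on $\mathbb R^d$.

At the other extreme, the regret tends to zero as soon as $m/\sqrt K\to\infty$, with no logarithmic loss. Theorem 4.1(b) shows that selectors need this condition.

## 4 Lower Bounds

In this section $K_0\le K\le n$ and $m\le n$, where $K_0$ is a large universal constant. Terms $o(1)$ vanish as $K\to\infty$, uniformly in $n$ and $m$. Each lower bound holds for some distribution on a finite subset of a Euclidean space, which may depend on $n$, $m$ and $K$.

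**Theorem 4.1.**
*(a) Every learning rule that uses the $n+m$ examples, whatever classifier it outputs, has worst-case regret at least $cK^{1/4}/\sqrt n$.*
*(b) If $K\le n/2$ and $m\ge1$, every selector has worst-case regret at least $c\min\{1,K^{1/4}/\sqrt m\}$.*

Thus Algorithm 1 is optimal up to the logarithm among selectors, and among all learning rules when $m\asymp n$. The standard methods are not optimal.

**Theorem 4.2.** *However ties between minimizers are resolved:*
*(a) For $m\ge1$, minimizing $\hat L$ over $\mathcal W_K$ has worst-case regret at least $c\min\{1,\sqrt{K/m}\}$.*
*(b) If $n^{0.9}\le K<n$, minimizing the leave-one-out error of the training sample over $\mathcal W_K$ has worst-case regret at least $1/500$.*

### 4.1 Setup

We describe a distribution by finitely many *atoms*, their masses and label laws, and a symmetric table of distances whose diagonal is also arbitrary.

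To realize such a table, split each atom into $N_0$ points of equal mass. Put distance $1+\zeta t$ between distinct points whose atoms have table entry $t$. For small $\zeta>0$ this is a perturbed regular simplex, so it is Euclidean. Neighbors are ordered by the table unless two drawn points coincide. That event has probability at most $(n+m+1)^2/N_0$, and we take $N_0$ large enough to ignore it.

An atom *sees* a list if its distances increase along that list. The *size* of an atom is $n$ times its mass, and $|Q|$ is the number of training points in the atom $Q$.

Each construction has *reference atoms* with deterministic labels. One of them is the *bulk* $B$, which has label $-1$ and takes all unassigned mass. This will always be at least $2/3$. Every reference atom, including $B$, sees $B$ first. We arrange this by making these entries smaller than all others, with the entry $(B,B)$ smallest.

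Let $\mathcal E_0=\{|B|>0.6n\}$. By Hoeffding's inequality, $\Pr(\mathcal E_0^c)\le e^{-n/120}$. On $\mathcal E_0$, all partial sums at reference atoms are negative, even with one training point removed. By (1), every $w$ then predicts $-1$ there.

### 4.2 Arbitrary Methods

*Proof of Theorem 4.1.* Put $b=2\lceil\sqrt K\rceil$ and $r=\lfloor b/10^4\rfloor$. Besides $B$, the reference atoms are $H,Q_1,Q_2$, with label $+1$ and size $1$, and $B_1,\dots,B_{2r}$, with label $-1$ and size $b$.

There are also *query atoms* $t=1,\dots,r$, each of mass $1/(4r)$, with $\mathbb E[Y\mid t]=\gamma\sigma_t$. Here $\sigma$ is uniform on $\{\pm1\}^r$, and $\gamma$ is chosen below. Query $t$ sees

$$H,\ B_1,\dots,B_{2r},\ B,\ \text{all queries},$$

with $Q_1$ inserted just after $B_t$, and $Q_2$ just after $B_{2r+1-t}$.

For a classifier $g$, let $\operatorname{cor}(g)=r^{-1}\sum_t\mathbb E[\sigma_tg(t)]$. The queries contribute $(1-\gamma\operatorname{cor}(g))/8$ to its expected error.

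**Good weights.** Let window $j$ consist of the ranks in $((j-\frac12)b,(j+\frac12)b]$, and set $\sigma_j=0$ for $j>r$. Define $w=w^\sigma$ by

$$w_i=\begin{cases}2r+1,&2\le i\le b/2,\\ 2r+1-j+\sigma_j/2,&i\text{ in window }j,\quad 1\le j\le2r,\\ 0,&i>(2r+\tfrac12)b,\end{cases}$$

and $w_1=\sum_{i\ge2}w_i-2(2r+1)$. This vector is nonincreasing and is supported on at most $K/2$ ranks. Its vote is

$$V_w=2y_1\Big(\sum_{i\ge2:\ y_i=y_1}w_i-(2r+1)\Big).\tag{5}$$

Fix a query $t$. Condition on the atoms of the training points, which are independent of $\sigma$. On $\mathcal E_0$, only reference points receive positive weight.

If $y_1=+1$, then (5) is nondecreasing in $\sigma_t$. If $y_1=-1$ and $y_i=-1$ for some $2\le i\le b/2$, the prediction is $-1$ for every $\sigma$. In both cases the conditional mean of $\sigma_tg_w(t)$ is nonnegative. The remaining cases require $\mathcal E_0^c$ or $|H|+|Q_1|+|Q_2|\ge b/2-1$, and have probability $o(1)$.

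With probability $e^{-3}-o(1)$, we have $|H|=|Q_1|=|Q_2|=1$. For each $j\le2r$, Chebyshev's inequality shows that $|B_1|+\dots+|B_j|$ is within $b/4$ of $jb$, except with probability $32r/b\le0.0032$.

Hence, with probability at least $0.04$, exactly three positive points have nonzero weight: one at rank $1$, one in window $t$, and one in window $2r+1-t$. Then (5) equals $\sigma_t$. Altogether, $\operatorname{cor}(g_{w^\sigma})\ge0.03$. The reference atoms add at most $3/n+e^{-n/120}\le4/n$ to the error of $g_{w^\sigma}$.

**No method finds them.** In part (a), the method sees $N=n+m\le2n$ examples. In part (b), the first $K$ neighbors of every atom are reference points on $\mathcal E_0$. On that event, the selected classifier depends only on the $N=m$ validation examples and on data whose law does not involve $\sigma$.

For $\gamma\le1/2$, flipping $\sigma_t$ gives a Kullback–Leibler divergence per example of

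$$\frac{\gamma}{4r}\log\frac{1+\gamma}{1-\gamma}\le\frac{\gamma^2}r.$$

The quantity $\mathbb E[\sigma_tg(t)]$ is at most the total variation distance between the laws of the observations given $\sigma_t=1$ and given $\sigma_t=-1$. Pinsker's inequality therefore gives

$$\operatorname{cor}(g)\le\gamma\sqrt{N/(2r)}+2\Pr(\mathcal E_0^c).$$

Take $\gamma=0.01\min\{1,\sqrt{r/N}\}$, so that $\operatorname{cor}(g)\le0.01$. The regret averaged over $\sigma$ is at least $\gamma/400-4/n$. Since $\gamma\ge c/\sqrt n$ and $r\asymp\sqrt K$, both claims follow. ∎

### 4.3 Baselines

Both constructions use query atoms with fair coin labels, and a *sentinel* atom $z$ with label $-1$ and mass $\beta$. The sentinel is not a reference atom. On $\mathcal E_0$, the errors of two weight vectors can differ only at $z$. So if a method errs at $z$ with probability at least $p_1$, and some fixed vector does so with probability at most $p_2$, then

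$$\text{regret}\ge\beta(p_1-p_2)-e^{-n/120}.\tag{6}$$

We arrange that the weights can fit the noise at the queries, but only by erring at $z$.

*Proof of Theorem 4.2(a).* Put $r=\lfloor K/40\rfloor$. Besides $B$, take a positive reference atom $H$ of size $r$. For each $t\le r$, take a positive reference atom $Q_t$ and a negative one $B_t$, both of size $1$. There are $r$ queries, each of mass $1/(8r)$, and $\beta\le1/8$ is chosen below.

The sentinel sees

$$H,\ Q_1,B_1,\ \dots,\ Q_r,B_r,\ B,$$

followed by all other atoms at a common distance. Query $t$ sees the same list with $Q_t$ and $B_t$ exchanged. By (1), $V_w(t)\le V_w(z)$ for all $w$. So a vector that is correct at $z$ predicts $-1$ at every query.

Let $\mathcal E_1$ be the event that $\mathcal E_0$ holds, $|H|\ge1$, and fewer than $K/2$ points precede $B$ in this list. It has probability $1-o(1)$. On $\mathcal E_1$ we have $S_1(z)=1$ and $S_K(z)<0$, so the $K$-NN rule is correct at $z$.

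**Fitting the noise.** Call $t$ *live* if $Q_t$ and $B_t$ both contain training points, and let $k_t$ be the first rank they occupy. Each $t$ is live with probability at least $1-2/e>1/4$.

Assume $\mathcal E_1$, and take any set $I$ of live queries. Put $\theta_{k_t}=1$ for $t\in I$, choose $\theta_1,\theta_K\ge0$ so that $V_w(z)=1$, and set all other $\theta_k$ to zero. At these ranks, the partial sums of $t$ and $z$ differ only at $k_t$, where the former is smaller by $2$. Hence $g_w$ predicts $-1$ on $I$ and $+1$ on the other queries.

Let $D_t$ be the sum of the validation labels at $t$, and take $I=\{t\text{ live}:D_t<0\}$. Compared with predicting $-1$ at all queries, the number of validation errors saved is

$$\frac G2+\Big(\frac12\sum_{t\text{ live}}D_t+\sum_{t\text{ not live}}D_t\Big),\qquad G=\sum_{t\text{ live}}|D_t|.\tag{7}$$

Put $\mu=\min\{m,\sqrt{rm}\}$ and $v=m/(8r)$. We have $\mathbb ED_t^2=v$ and $\mathbb ED_t^4\le v+3v^2$, so Hölder's inequality gives $\mathbb E|D_t|\ge\frac12\min\{v,\sqrt v\}$. Thus $\mathbb EG\ge\mu/64$. Also $\mathbb EG^2\le\mu^2$, because $G\le m$ and $G^2\le r\sum_tD_t^2$.

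By the Paley–Zygmund inequality, $G\ge\mu/128$ with probability at least $2^{-14}$. Flipping all validation labels at the queries preserves $G$ and negates the bracket in (7). So (7) is at least $\mu/256$ with probability at least $p=2^{-15}$.

Set $\beta=p\mu/(1024m)$. By Markov's inequality, fewer than $\mu/256$ validation points fall in $z$, except with probability $p/4$. For large $K_0$, also $\Pr(\mathcal E_1^c)\le p/4$.

With probability at least $p/2$, the vector above therefore has fewer validation errors than every vector that is correct at $z$. Apply (6) with $p_1=p/2$ and $p_2=p/4$. Since $\beta\asymp\min\{1,\sqrt{K/m}\}\ge n^{-1/2}$, the exponential term is negligible. ∎

For leave-one-out, we choose weights that cancel certain totals of the full sample. What remains of each deleted vote is then the deleted label.

*Proof of Theorem 4.2(b).* Put

$$q=\lceil n/K\rceil,\qquad\kappa=n/q\in[K/2,K],\qquad r=\lceil K^{1/5}\rceil,\qquad M=6qr.$$

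Since $K\ge n^{0.9}$, we have $M=O(K^{14/45})$, and so $M^3\log^2n=o(\kappa)$.

The queries are the pairs $(a,u)\in[q]\times[r]^6$, with equal masses summing to $1/100$. We call $a$ the *group* of the query. Number the triples $(a,j,v)\in[q]\times[6]\times[r]$ as *slots* $s=1,\dots,M$. The query $(a,u)$ *owns* the six slots $(a,j,u_j)$. Let $\beta=1/400$. Besides $B$, the reference atoms are:

| Atom | Label | Size |
|---|---|---|
| $H$ | $+1$ | $\sqrt\kappa$ |
| $H'$ | $+1$ | $\kappa/50$ |
| $Q_s$, for $s\le M$ | $+1$ | $\kappa(M+s)/(1000M^2)$ |
| $B_s$, for $s\le M+6$ | $-1$ | $\kappa/(10M)$ |

The query $(a,u)$ sees

$$H,\ B_1,A_1,\ \dots,\ B_{M+5},A_{M+5},\ B_{M+6},\ B,\ \text{everything else}.$$

For $s\le M$, the set $A_s$ is $Q_s$ if the query owns $s$, and is empty otherwise. The sets $A_{M+1},\dots,A_{M+5}$ consist of the queries of group $a$ at Hamming distance $6,5,4,3,2$ from $u$, respectively.

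The sentinel sees the positive reference atoms, then all the $B_s$, then the queries, and then the rest. These lists fit a symmetric table: use position in the list as the distance from a query, and place the sentinel's other distances around its common distance to the queries.

By Chernoff's bound and a union bound, with probability $1-o(1)$ each of the polynomially many counts used below is within $\sqrt\nu\log n$ of its mean $\nu$. A query point shares its atom with another training point with probability at most $\kappa/r^6=o(1)$. So, with probability $1-o(1)$, only $o(n)$ query points do so. We assume these events and $\mathcal E_0$.

**Vectors that are correct at $z$.** Let $N_+$ be the number of positive reference points. Since $N_+<0.03\kappa$, and the $B_s$ contain $(0.1+o(1))\kappa$ points in total, the $\lfloor\kappa/10\rfloor$-NN rule is correct at $z$.

Consider the first $k$ neighbors of a deleted query point. If $k\le n/2$, none lies beyond $B$ in its list. Since $|H'|$ exceeds the number of points in any group, at most $\min(k,N_+)$ of them are positive. The sentinel has at least that many positive points among its first $k$ neighbors. If $k>n/2$, the first $k$ neighbors of $z$ include all positive points.

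By (1), any $w$ that is correct at $z$ therefore predicts $-1$ at every deleted query point. It makes $n/200+o(n)$ leave-one-out errors on the queries.

**A vector with fewer errors.** Let $T_a$ count the positive query points in group $a$, and let $N_s$ count the positive query points that own slot $s$. For a slot $s$ of group $a$, put

$$\omega_s=\frac{\kappa+N_s-\frac56T_a}{|Q_s|}=\alpha\,\frac{1000M^2}{M+s}\,\big(1+o(1/M)\big).$$

Here $\alpha\in[0.99,1]$ does not depend on $s$. The relative error is $O(\sqrt{M/\kappa}\log n)=o(1/M)$, uniformly in $s$. Hence

$$1100M\ge\omega_1>\dots>\omega_M\ge400M.$$

Set $\omega_{M+1},\dots,\omega_{M+5}$ equal to $5,4,3,2,1$.

The total size listed before $B_s$ depends on the query only through its six atoms $Q_{s'}$, so it varies by at most $0.012\kappa/M$. The size of $B_s$ is $0.1\kappa/M$, which is much larger than $\sqrt\kappa\log n$. So there are ranks $k_1<\dots<k_{M+6}<K$ such that, for every deleted query point, the $k_s$-th neighbor lies in $B_s$.

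Give weight $\omega_s$ to the ranks in $(k_s,k_{s+1}]$, weight $\omega_1$ to the ranks up to $k_1$, and weight zero to the rest. The total weight $W$ is at least $30M\kappa$.

Consider a deleted point with label $Y$ that is alone in its atom $(a,u)$. Any other point $(a,u')$ of its group receives weight $5-|\{j:u'_j=u_j\}|$. The same formula would give the deleted point itself weight $-1$. So the positive points of the group have total weight

$$5T_a-\sum_{s\text{ owned}}N_s+\mathbf 1\{Y=1\}.$$

The six owned atoms $Q_s$ have total weight $6\kappa+\sum_{s\text{ owned}}N_s-5T_a$. Including $H$, the positive points have total weight

$$\omega_1|H|+6\kappa+\mathbf 1\{Y=1\}.$$

Now increase $w_1$ by $W-2\omega_1|H|-12\kappa-1$, which is nonnegative. The resulting vector lies in $\mathcal W_K$. Since the first neighbor is positive, the deleted vote becomes $2\cdot\mathbf 1\{Y=1\}-1=Y$.

This vector makes $o(n)$ leave-one-out errors on the queries, and at most $n/400+o(n)$ on the sentinel. All vectors make the same errors on reference points. Hence every minimizer errs at $z$, and (6) gives regret at least $1/400-o(1)$. ∎

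## 5 Conclusions and Future Directions

Choosing $K$ nonincreasing nearest neighbor weights costs as much as choosing about $\sqrt K$ parameters. Neither standard validation nor leave-one-out attains this rate.

Several questions remain. Our upper and lower bounds differ by the factor $\log^{3/2}(em/\sqrt K)$, and we have not shown that the single-sample rate of Corollary 3.2 is tight. Problem (P2) involves minimizing a classification error, and we give no efficient algorithm for it. Finally, the lower bounds use distributions and dimensions that change with $n$. They do not decide whether the two standard methods are consistent for every fixed distribution on $\mathbb R^d$.

## A An Offset Inequality

**Lemma A.1.** *Let $\mathcal F$ be a finite class of $\{-1,0,1\}$-valued functions with at most $\Pi$ patterns on any $m$ points. For $0<\lambda\le1$,*

$$\mathbb E\max_{f\in\mathcal F}\big(Pf-\hat Pf-\lambda\hat P|f|\big)\le\frac{9\log\Pi}{2\lambda m}.$$

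*Proof.* Put $\phi_f=f+\frac\lambda2|f|$. The quantity being maximized equals $(P-\hat P)\phi_f-\frac\lambda2(P+\hat P)|f|$. Introduce a ghost sample and independent uniform signs $\epsilon_j$. Symmetrization bounds the expectation by

$$\frac2m\,\mathbb E\max_f\Sigma_f,\qquad\Sigma_f=\sum_{j=1}^m\Big(\epsilon_j\phi_f(z_j)-\frac\lambda2|f(z_j)|\Big),$$

where $z_1,\dots,z_m$ is the sample. Since $\phi_f^2\le\frac94|f|$, we have $\mathbb E_\epsilon e^{t\Sigma_f}\le1$ for $t=4\lambda/9$. Jensen's inequality then gives $\mathbb E_\epsilon\max_f\Sigma_f\le(\log\Pi)/t$. ∎

## B Proof of Corollary 3.2

*Proof.* Put $\tau=K/n$. We may assume that $\tau$ is below a small constant, since otherwise the bound holds for any classifier. Hold out

$$m=\big\lceil\sqrt K\,\tau^{-2/3}\log(e/\tau)\big\rceil$$

examples. Then $m\le n/2$ and $K\le n/4$. By Theorem 3.1, the expected error is at most $R^*_{n-m,K}+C\tau^{1/3}\log(e/\tau)$. It remains to compare the two sample sizes.

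Fix $x$ and use the pairs $(U_i,Y_i)$ of Section 2. In a sample of size $N$, the $K$ smallest values $u_1<\dots<u_K$ have density $\frac{N!}{(N-K)!}(1-u_K)^{N-K}$. Given these values, the law of their labels does not depend on $N$.

The likelihood ratio of size $N$ to size $N-1$ is thus $N(1-u_K)/(N-K)$. Under size $N-1$, the value $u_K$ is $\mathrm{Beta}(K,N-K)$. For $N\ge n/2$, the ratio therefore has variance

$$\frac{K}{(N-K)(N+1)}\le\frac{8K}{n^2}.$$

Hence the two laws of the first $K$ labels are within $\sqrt{2K}/n$ in total variation. Summing over $N=n-m+1,\dots,n$ gives, for every $w\in\mathcal W_K$,

$$|R_{n-m}(w)-R_n(w)|\le m\sqrt{2K}/n\le C\tau^{1/3}\log(e/\tau).\qquad∎$$
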